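# All signals with a given support are recovered from $O(s\log N)$ random frequencies

Claude

*Autonomous unpublished manuscript*

## Introduction, main theorem and programme

Let $G$ be a finite abelian group of order $N\ge 3$. A signal is a function $x:G\to\mathbb C$, and its transform is
$$\hat x(\omega)=\sum_{t\in G}x(t)\overline{\langle\omega,t\rangle}\qquad(\omega\in\hat G).$$
Suppose that $\hat x$ is measured only on a set $\Omega\subset\hat G$. The usual reconstruction chooses, among the signals with these measurements, one of least $\ell^1$ norm. In the numbering of Kahane [K], it succeeds when

$(i)$ *$\hat x$ is the unique extension of $\hat x|_\Omega$ of least norm in the Wiener algebra $A(\hat G)$.*

Unless stated otherwise, $\Omega$ is obtained by random selection: each frequency is kept independently with probability $\tau=m/N$. Candès, Romberg and Tao [CRT] proved on $\mathbb Z_N$ that $m\ge Cs\log N$ gives $(i)$ with high probability for **one** signal carried by $s$ points.

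Kahane [K, K'] asks two further questions. Does a single draw of $\Omega$ serve for **all** signals carried by a given set $S$ of $s$ points? Does it serve for all sets $S$ at once? The first question concerns the following condition, which is equivalent to $(i)$ for all signals carried by $S$ (see [GN]).

$(ii)$ *Every $z\ne0$ with $\hat z|_\Omega=0$ satisfies $\sum_S|z|<\sum_{G\setminus S}|z|$.*

Kahane obtains $(ii)$ by a union bound over a net of sign patterns. His estimate requires $m\gtrsim s(s+\log N)$, so it reaches the order of [CRT] only when $s=O(\log N)$. For bounded orthonormal systems, Candès and Romberg [CR] treat most sign patterns on $S$ with $Cs\log N$ measurements, and Candès and Plan [CP] treat any one pattern. The failure probability for one pattern can be about $e^{-m/s}$, so a union bound over patterns again costs $s^2$. Random supports, with $m$ proportional to $N$, are treated in [CZ].

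The other known route to $(ii)$ passes through the second question and restricted isometries [CT, RV]. Haviv and Regev [HR] obtained $m\gtrsim s\log^2s\log N$; see [BIK] for recent work in this direction. That route cannot lead to $s\log N$ in general. On $\mathbb Z_2^n$, with $s$ a fixed power of $N$, recovery on all supports requires $m\gtrsim s\log s\log(N/s)$ [BL].

We answer the first question in every group, with the optimal order. Put
$$\|f\|_\Omega^2=\frac1m\sum_{\omega\in\Omega}|f(\omega)|^2 .$$

**Theorem.** *There is an absolute constant $C_0$ with the following property. Let $S\subset G$, $s\ge\max(1,|S|)$ and $m\ge C_0s\log N$. With probability at least $1-\exp(-m/(C_0s))$,*

$(v)$ *every $z:G\to\mathbb C$ satisfies*
$$\|z1_S\|_2\le C_0\|\hat z\|_\Omega+\frac{\|z\|_1}{4\sqrt s}.$$

*In particular $(ii)$ holds, and $(i)$ holds for all signals carried by $S$.*

Thus all signals on a given support cost the same order as one signal. On $\mathbb Z_2^n$, Kahane's two questions have answers of different orders. The theorem extends to all bounded orthonormal systems. We do not address the second question, and we do not compute $C_0$.

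The difficulty is that, for these values of $m$, there may be vectors $z$ with $\hat z|_\Omega=0$ and far fewer than $s$ nonzero entries. We must show that they cannot help to break $(ii)$ on a set fixed in advance. We condition on failure and let an observer learn the offending vector little by little. Wherever he becomes confident that $\hat z$ is large, he has predicted a frequency missed by $\Omega$. The number of such predictions is limited by the information he has received. The main point is that he can learn cheaply the part of $\hat z$ which correlates with the transform of a signal carried by $S$.

Several ingredients are borrowed. Conditioning until a convex potential stops increasing is the principle of correlation rounding and stochastic localization [RT, E]. It is also related to the entropic descent of [BIK]. Inequality (1) below is a martingale cotype inequality in the sense of Pisier [P]. Lemma 3 combines the perceptron argument with Maurey's empirical method.

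We first draw the deterministic consequences of $(v)$, which form variant $W1$. Three lemmas follow, and then the proof of the theorem, variant $W2$. Variants $W'2$ and $W3$ concern other sampling rules and other systems. The last section gives lower bounds.

## Deterministic statements, variant $W1$

Assume $(v)$. If $\hat z|_\Omega=0$, the Cauchy–Schwarz inequality gives $\sum_S|z|\le\frac14\|z\|_1$. This implies $(ii)$.

Let $\lambda$ have modulus $1$ on $S$ and vanish elsewhere. On the space $\{z:\hat z|_\Omega=0\}$, the form $z\mapsto\sum z\bar\lambda$ has norm at most $1/4$. By the Hahn–Banach theorem there is a function $p$, with $\hat p$ carried by $\Omega$, such that $\|p-\lambda\|_\infty\le1/4$. This is condition $(iii)$ of [K].

Now let $x$ be arbitrary, and let the data $b$ satisfy $\|b-\hat x\|_\Omega\le\eta$. Let $y$ minimize $\|y\|_1$ subject to $\|b-\hat y\|_\Omega\le\eta$, and put $z=y-x$. Then $\|\hat z\|_\Omega\le2\eta$. Since $\|y\|_1\le\|x\|_1$,
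$$\|z\|_1\le2\|z1_S\|_1+2\|x1_{G\setminus S}\|_1\le4C_0\sqrt s\,\eta+\tfrac12\|z\|_1+2\|x1_{G\setminus S}\|_1 .$$
We have proved the following.

**$W1$.** *Condition $(v)$ implies $(ii)$ and $(iii)$. It also gives, for all signals and all noise simultaneously,*
$$\|y-x\|_1\le4\|x1_{G\setminus S}\|_1+8C_0\sqrt s\,\eta,\qquad 
\|(y-x)1_S\|_2\le\frac{\|x1_{G\setminus S}\|_1}{\sqrt s}+4C_0\eta .$$

The signal and the noise may be chosen after $\Omega$, and the error bounds contain no logarithm.

## Two lemmas on martingales

From now on $C$ and $c$ denote positive absolute constants. We write $\nu$ for the uniform probability on $\hat G$, and $\int$ for the integral with respect to $\nu$. Thus $\int|\hat z|^2=\|z\|_2^2$, and $\|\hat z\|_{L^p}\le\|z\|_{p'}$ for $2\le p\le\infty$. Put
$$\mu_j=2^{-j}\sqrt s\qquad(j\ge0).$$
All our martingales live on a finite probability space, so they are eventually constant.

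**Lemma 1.** *Let $(x_k)$ be a martingale of functions on $G$ with $\|x_k\|_1\le\sqrt s$, and let $d_k=x_k-x_{k-1}$. Then*
$$E\sum_k\|d_k\|_1^2\le Cs\log N. \tag{1}$$
*Moreover, for any random set $\mathcal I$ of indices,*
$$E\sum_{k\in\mathcal I}\|d_k\|_{14/13}^2\le Cs^{6/7}\Big(E\sum_{k\in\mathcal I}\|d_k\|_2^2\Big)^{1/7}. \tag{2}$$

*Proof.* Fix $1<r\le2$ and $B>0$. On $\mathbb C$, let $\phi(\zeta)=|\zeta|^r$ for $|\zeta|\le B$, and $\phi(\zeta)=B^r+rB^{r-1}(|\zeta|-B)$ otherwise. This function is convex and $C^1$, and $0\le\phi(\zeta)\le2B^{r-1}|\zeta|$.

Put $w_k=|x_{k-1}|+|x_k|$. Call $t$ light at step $k$ if $0<w_k(t)\le B$, and heavy if $w_k(t)>B$. In the disc of radius $B$, the Hessian of $\phi$ is at least $r(r-1)|\zeta|^{r-2}$. Taylor's formula and the martingale property therefore give
$$E\sum_k\sum_{t\text{ light}}w_k^{r-2}|d_k|^2\le\frac{C}{r-1}B^{r-1}\sqrt s .$$
Also $\sum_{t\text{ light}}w_k^r\le2B^{r-1}\sqrt s$. By Hölder's inequality, the light part $d_k'$ of $d_k$ satisfies
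$$\|d_k'\|_r^2\le\Big(\sum_{t\text{ light}}w_k^{r-2}|d_k|^2\Big)\big(2B^{r-1}\sqrt s\big)^{2/r-1}.$$
Hence
$$E\sum_k\|d'_k\|_r^2\le\frac C{r-1}\big(B^{r-1}\sqrt s\big)^{2/r}.$$
There are at most $2\sqrt s/B$ heavy points, so
$$\|d_k-d_k'\|_r^2\le(2\sqrt s/B)^{2/r-1}\|d_k\|_2^2 .$$

For (1), take $B=2\sqrt s$ and $r=1+1/\log N$. No point is heavy, and $\|\cdot\|_1\le e\|\cdot\|_r$. For (2), take $r=14/13$ and $B=s^{-1/2}E\sum_{\mathcal I}\|d_k\|_2^2$. ∎

The second lemma bounds a truncated quadratic variation by the height at which the martingale meets a falling barrier.

**Lemma 2.** *Let $f$ be a complex random variable and $F_k=E(f\mid\mathcal F_k)$ for $k\ge1$. Let $\mu(k)$ be adapted, with $\mu(1)=\mu_0$, $\mu(k+1)\in\{\mu(k),\mu(k)/2\}$ and $\mu(k)\to0$. Assume that*
$$E(|f-F_k|^6\mid\mathcal F_k)\le C\mu(k)^6 .$$
*Let $\sigma$ be the first $k$ with $|F_k|\ge\mu(k)/2$, and put $\mu(\infty)=0$. Then*
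$$E\sum_{k\ge2}\min(|F_k-F_{k-1}|,\mu(k))^2\le C\,E\mu(\sigma)^2 .$$

*Proof.* Put $F_0=0$ and $\Delta_k=F_k-F_{k-1}$. The terms $k>\sigma$ contribute at most $CE\mu(\sigma)^2$, by orthogonality and the moment hypothesis. The term $k=\sigma$ is at most $\mu(\sigma)^2$.

For the earlier terms we use
$$\sum_{k<\sigma}|\Delta_k|^2=|F_{\sigma-1}|^2-2\,\mathrm{Re}\sum_{k<\sigma}\bar F_{k-1}\Delta_k,\qquad E\sum_{k\le\sigma}\bar F_{k-1}\Delta_k=0 .$$
Put $a=|\Delta_\sigma|$ and $b=|F_{\sigma-1}|$. Both are taken to be $0$ when $\sigma=\infty$, in which case $F_k\to0$. We get
$$E\sum_{k<\sigma}|\Delta_k|^2\le Eb^2+2E(ab).$$
Since $b\le\mu(\sigma)$, only $E(ab)$ remains to be bounded.

Suppose that $1<\sigma<\infty$ and $\mu(\sigma-1)=\mu_j$. If $ab\le2\mu_j^2$, then $ab\le8\mu(\sigma)^2$. Otherwise, as $b<\mu_j/2$, there is a power of two $M\ge4$ such that
$$M\mu_j\le a<2M\mu_j,\qquad b>\mu_j/M .$$
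Call this event $\mathcal A_{j,M}$. On it, $ab\le M\mu_j^2$.

Let $\varrho$ be the first $k<\sigma$ with $\mu(k)=\mu_j$ and $|F_k|>\mu_j/M$. On $\mathcal A_{j,M}$ we have $\varrho<\infty$ and $|F_\sigma-F_\varrho|\ge(M-1)\mu_j$. The sixth moment bound at time $\varrho$ gives
$$P(\mathcal A_{j,M})\le CM^{-6}P(\varrho<\infty).$$

Let $\sigma'$ be the minimum of $\sigma$ and the first $k$ with $\mu(k)=\mu_j/M$. Condition on $\mathcal F_\varrho$, with $\varrho<\infty$. Then $F_{\sigma'}$ has mean of modulus greater than $\mu_j/M$, and second moment at most $C\mu_j^2$. By Cauchy–Schwarz, $|F_{\sigma'}|\ge\mu_j/(2M)$ with conditional probability at least $cM^{-2}$. When this happens, $\sigma'=\sigma$, and so $\mu(\sigma)\ge\mu_j/M$. Therefore
$$P(\varrho<\infty)\le CM^2P(\mu(\sigma)\ge\mu_j/M).$$
Summing over $j$ and $M$,
$$\sum_{j,M}M\mu_j^2P(\mathcal A_{j,M})\le C\sum_MM^{-3}\sum_j\mu_j^2P(\mu_j\le M\mu(\sigma))\le C\sum_MM^{-1}E\mu(\sigma)^2 .$$
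The last sum runs over powers of two and converges. ∎

## The idempotent of $S$: cells and lists

The argument of [K] rests on the idempotent attached to $\Omega$. We use the one attached to $S$, namely $K=\widehat{1_S}$. If $u$ is carried by $S$, then
$$\int\hat u\,\overline{K(\cdot-\omega_0)}=\hat u(\omega_0),\qquad\int|K|^2\le s .$$

Fix $\Lambda\ge2$. The *cell* with centre $\omega_0$ is the set
$$\{\omega:|K(\omega-\omega_0)|>s\Lambda^{-5}\}.$$
Its measure is at most $\Lambda^{10}/s$.

A *list* $W$ is a finite sequence of pairs $(\omega,\theta)$ with $\omega\in\hat G$ and $\theta^4=1$. Put $\lambda_j=\mu_j/\Lambda$ and $\alpha_j=\lambda_j/(16s)$. To $j$ and $W$ we attach the functions
$$Y=\Lambda^2\alpha_j\sum_{(\omega,\theta)\in W}\theta K(\cdot-\omega),\qquad V=\Lambda^4\alpha_j^2\sum_{(\omega,\theta)\in W}|K(\cdot-\omega)|^2,$$
and the set
$$T_j(W)=\{|Y|\ge\lambda_j/2\}\cup\{V\ge\lambda_j^2\Lambda^{-3}\}.$$

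The next lemma covers the level sets of $\hat u$, up to a small remainder, by cells and by sets with short descriptions.

**Lemma 3.** *Let $g=\hat u$, where $u$ is carried by $S$ and $\|u\|_2\le1$. There are lists $W_j$, sets $Z_j$ and integers $n_j$ such that $\{|g|\ge\lambda_j\}$ is covered by $T_j(W_j)$, by $Z_j$ and by $n_j$ cells, with*
$$\sum_j\mu_j^2|W_j|\le Cs,\qquad\sum_j\mu_j^2\nu(T_j(W_j))\le C\Lambda^7,$$
$$\sum_j\mu_j^2\nu(Z_j)\le\frac C\Lambda,\qquad\sum_j\mu_j^2n_j\le Cs\Lambda^2 .$$

*Proof.* Start from $h=0$ and run stages $j=0,1,\dots$. At stage $j$, suppose that $|g-h|>\lambda_j/8$ at some point $\omega$. Choose $\theta$ with $\theta^4=1$ and
$$\mathrm{Re}\,\bar\theta(g-h)(\omega)\ge\lambda_j/(8\sqrt2),$$
and add $\alpha_j\theta K(\cdot-\omega)$ to $h$. This lowers $\int|g-h|^2$ by at least $s\alpha_j^2$. Repeat until $|g-h|\le\lambda_j/8$ everywhere, and call the result $h_j$. If stage $j$ takes $n'_j$ steps, then $\sum n_j's\alpha_j^2\le1$.

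Let $W_j'$ be the list in which each step of stage $i\le j$ is repeated $2^{j-i}$ times, and let $n_j=|W'_j|$. Then
$$h_j=\alpha_j\sum_{W_j'}\theta K(\cdot-\omega),\qquad\sum_js\alpha_j^2n_j\le2 .$$
This gives the fourth bound. We take the cells centred at the points of $W_j'$.

Form $W_j$ by keeping each entry of $W'_j$ independently with probability $\Lambda^{-2}$. The first bound then holds in expectation. Moreover,
$$EY=h_j,\qquad E|Y-h_j|^2\le EV,\qquad\int EV\le\Lambda^2s\alpha_j^2n_j .$$
If $|Y|\ge\lambda_j/2$, then $|g|\ge\lambda_j/8$ or $|Y-h_j|\ge\lambda_j/4$. Hence
$$E\nu(T_j(W_j))\le\nu(|g|\ge\lambda_j/8)+(16+\Lambda^3)\lambda_j^{-2}\int EV .$$
Since $\sum_j\lambda_j^2\nu(|g|\ge\lambda_j/8)\le C$, the second bound holds in expectation.

Consider a point outside our $n_j$ cells at which $|g|\ge\lambda_j$. Each term of $V$ is at most $\lambda_j^2\Lambda^{-6}$ there.

- If $EV\le2\lambda_j^2\Lambda^{-3}$, Chebyshev's inequality gives $P(|Y|<\lambda_j/2)\le C\Lambda^{-3}$.
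- Otherwise, the bound $\operatorname{Var}V\le\lambda_j^2\Lambda^{-6}EV$ gives $P(V<\lambda_j^2\Lambda^{-3})\le C\Lambda^{-3}$.

So the point lies outside $T_j(W_j)$ with probability at most $C\Lambda^{-3}$. Let $Z_j$ be the set of points left uncovered. The third bound holds in expectation, and Markov's inequality provides a realization satisfying all the bounds. ∎

## Random selection of $\Omega$, variant $W2$

Let $P_0$ be the law of $\Omega$, let $|S|\le s$, and let $\eta\ge0$. Let $\mathcal B$ be the event that some $z$ satisfies
$$\|z\|_1\le\sqrt s,\qquad\|z1_S\|_2=1,\qquad\|\hat z\|_\Omega\le\eta .$$
Suppose that $P_0(\mathcal B)>0$, and put
$$\varepsilon=\eta^2+\frac sm\Big(\log N+\log\frac1{P_0(\mathcal B)}\Big).$$
We shall show that $\varepsilon$ is bounded below by a positive absolute constant.

For each $\Omega\in\mathcal B$ choose such a vector $z$, and put $f=\hat z$ and $g=\widehat{z1_S}$. From now on $P$ and $E$ refer to $P_0(\,\cdot\mid\mathcal B)$. The main estimate is that, if $\varepsilon$ is below a suitable absolute constant, then for every $\Lambda\ge2$,
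$$I(\Lambda):=E\int_{|f|\le\Lambda|g|}|f|^2\le C\varepsilon\Lambda^{1/2}+\frac C\Lambda . \tag{3}$$
Fix $\Lambda$. For each $\Omega\in\mathcal B$, fix the objects that Lemma 3 attaches to $g$.

### The observer

An observer knows $P$ and all these choices as functions of $\Omega$, but he does not know $\Omega$. At any moment, let $\bar z$ be the conditional expectation of $z$ given what he has learnt, and let $F$ be its transform. He passes through levels $j=0,1,\dots$. At level $j$ he has two kinds of move.

* **Question.** Suppose that, for some $\omega$, some $\theta$ with $\theta^4=1$ and some $M\ge1$, the event
$$\mathrm{Re}\,\bar\theta\,(f(\omega)-F(\omega))\ge M\mu_j/8$$
has conditional probability $\pi\ge\frac14\Lambda^{-14}M^{-7}$. He asks whether it occurs.
* **Inspection.** Suppose that $|F(\omega)|\ge\mu_j/2$ at a point not yet inspected. He learns whether $\omega\in\Omega$.

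To *settle* is to make these moves, in an order fixed by a deterministic rule, until none is available. This terminates, because $0<\pi<1$ and $\mathcal B$ is finite. In a settled position, every point with $|F|\ge\mu_j/2$ has been inspected. Also, for all $\omega$ and $M\ge1$,
$$P\big(|f(\omega)-F(\omega)|\ge M\mu_j/4\ \big|\ \text{history}\big)\le\Lambda^{-14}M^{-7}. \tag{4}$$

Level $j$ runs as follows.

1. He is told the list $W_j$, and he settles.
2. If some cell meets $\{|f-F|\ge\mu_j/2\}$ in measure at least $\Lambda^{-3}/s$, he is told the centre of the first such cell. We call this a **hint**. He settles again and repeats step 2.
3. If there is no such cell, he is told so and passes to level $j+1$.

Let $F$ be the function before a hint, and $F'$ the function after the settling which follows it. By (4), the set $\{|f-F'|\ge\mu_j/4\}$ meets the indicated cell in conditional expected measure at most $\Lambda^{-4}/s$. On the other hand, the hint remains true for every $\Omega$ still possible. Since $F$ and $F'$ are both known at that point, we have surely
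$$\nu(|F'-F|\ge\mu_j/4)\ge\frac1{2s\Lambda^3}. \tag{5}$$
In particular $F'\ne F$, so there are only finitely many hints.

Let $X_j$ be the set of points inspected by the end of level $j$. Define the finite quantities
$$\mathcal Q=E\sum_j\mu_j^2\nu(X_j),\qquad\mathcal N=\frac1s\,E\sum_j\mu_j^2\,\#\{\text{hints at level }j\}.$$

### The inspected points cover most of what matters

Let $U_j=\{|f|\ge\mu_j\}\setminus X_j$. In every settled position of level $j$, we have $|f-F|\ge\mu_j/2$ on $U_j$.

In the first of these positions the set $T_j(W_j)$ is known, so (4) gives
$$E\nu(U_j\cap T_j(W_j))\le\Lambda^{-14}E\nu(T_j(W_j)).$$
In the last of them no hint is available, so $U_j$ meets every cell in measure less than $\Lambda^{-3}/s$. By Lemma 3,
$$E\sum_j\mu_j^2\,\nu\big(U_j\cap\{|g|\ge\lambda_j\}\big)\le C/\Lambda .$$
Since $|f|\le\mu_0$, a dyadic decomposition of $|f|$ gives
$$I(\Lambda)\le4E\sum_j\mu_j^2\,\nu(|f|\ge\mu_j,\ |g|\ge\lambda_j)\le4\mathcal Q+C/\Lambda. \tag{6}$$

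### Inspections are paid for by information

Call *message* everything the observer learns other than the result of an inspection. Let $H_j$ be the expected sum of the conditional entropies of the messages at level $j$. We apply (1) to the martingale $\bar z$, taken after every move and every message.

The answer to a question has entropy at most $\pi\log(e/\pi)\le C\pi M^2\log\Lambda$. A positive answer moves $F(\omega)$, and hence $\bar z$ in $\ell^1$, by at least $M\mu_j/8$. By (1), questions contribute at most $Cs\log N\log\Lambda$ to $\sum\mu_j^2H_j$.

The list $W_j$ has entropy at most $(1+E|W_j|)\log(4N+1)$. Each message in steps 2 and 3 has entropy at most $\log(N+1)$. Using Lemma 3, we get
$$\sum_j\mu_j^2H_j\le Cs\log N\,(\log\Lambda+\mathcal N). \tag{7}$$

For an inspection at $\omega$, let $q$ be the conditional probability, just before it, that $\omega\in\Omega$. We distinguish two cases.

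*Inspections with $q\le\tau/2$.* Consider a history up to the end of level $j$. Its probability is the product of the conditional probabilities of its successive outcomes. The history prescribes whether certain distinct points belong to $\Omega$. So its probability is also at most $1/P_0(\mathcal B)$ times a product with one factor $\tau$ or $1-\tau$ for each inspection. Taking logarithms and expectations gives
$$E\sum_{\text{inspections at levels}\le j}\mathrm{kl}(q,\tau)\le\log\frac1{P_0(\mathcal B)}+\sum_{i\le j}H_i .$$
Here $\mathrm{kl}$ is the relative entropy of two Bernoulli laws. It is nonnegative, and it is at least $\tau/8$ when $q\le\tau/2$. Recall that $m\,\nu(X_j)=\tau|X_j|$. Multiplying by $\mu_j^2$ and summing, we see that these inspections contribute to $m\mathcal Q$ at most
$$Cs\log\frac1{P_0(\mathcal B)}+C\sum_j\mu_j^2H_j .$$

*Inspections with $q>\tau/2$.* Let the level be $j$. Let $d$ be the change in $\bar z$, and let $F'$ be the new value of $F$. Then
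$$\mu_j/2\le|F(\omega)|\le|F'(\omega)|+\|d\|_1 .$$
We square this inequality, restrict to the outcome $\omega\in\Omega$, and apply Jensen's inequality to $F'$. This gives
$$\tau\mu_j^2\le C\,E\big(|f(\omega)|^21_{\omega\in\Omega}+\|d\|_1^2\ \big|\ \text{history}\big).$$
No point is inspected twice. By (1), these inspections contribute to $m\mathcal Q$ at most $C(m\eta^2+s\log N)$.

Together with (7), the two cases give
$$\mathcal Q\le C\varepsilon(\log\Lambda+\mathcal N). \tag{8}$$

### There are few hints

We now look at $\bar z$ only in the successive settled positions $k=1,2,\dots$. Let $d_k$ be its increments, and let $\mu(k)=\mu_j$ when position $k$ belongs to level $j$.

By (4), Lemma 2 applies at each $\omega$. The point $\omega$ has been inspected by position $\sigma$, so $\mu(\sigma)^2\le\sum_j\mu_j^21_{\omega\in X_j}$. Integrating over $\omega$,
$$\mathcal T:=E\sum_{k\ge2}\int\min(|\hat d_k|,\mu(k))^2\le C\mathcal Q. \tag{9}$$

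For a position $k$ reached through a hint, define $A_k$ by
$$\|d_k\|_{14/13}=A_k\,\mu(k)\,s^{-1/14}.$$
The Hausdorff–Young inequality gives
$$\int|\hat d_k|^{14}\le A_k^{14}\mu(k)^{14}/s .$$
Comparing with (5), we obtain $A_k\ge\frac15\Lambda^{-3/14}$.

For $A\in2^{\mathbb Z}$, let $\mathcal I_A$ be the set of these positions with $A\le A_k<2A$. Put
$$\mathcal N_A=\frac1sE\sum_{k\in\mathcal I_A}\mu(k)^2,\qquad M=\max(1,A)^{7/6}.$$
Split $\int|\hat d_k|^2$ at the height $M\mu(k)$. For $k\in\mathcal I_A$, Parseval's identity gives
$$\begin{aligned}\|d_k\|_2^2&\le M^2\int\min(|\hat d_k|,\mu(k))^2+(M\mu(k))^{-12}\int|\hat d_k|^{14}\\&\le M^2\int\min(|\hat d_k|,\mu(k))^2+C\,\frac{\mu(k)^2}s .\end{aligned}$$
Inequality (2), applied to $\mathcal I_A$, now reads
$$A^2\mathcal N_A\le C(M^2\mathcal T+\mathcal N_A)^{1/7}.$$
Consequently
$$\mathcal N_A\le CA^{-2}\max(1,A)^{1/3}\,\mathcal T^{1/7}+CA^{-7/3}.$$
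Summing over the possible values $A\ge\frac1{10}\Lambda^{-3/14}$, and using Young's inequality and (9),
$$\mathcal N\le C\Lambda^{3/7}\mathcal T^{1/7}+C\Lambda^{1/2}\le C(\Lambda^{1/2}+\mathcal Q). \tag{10}$$

From (8) and (10) we get $\mathcal Q\le C\varepsilon(\Lambda^{1/2}+\mathcal Q)$. If $\varepsilon$ is below an absolute constant, it follows that $\mathcal Q\le C\varepsilon\Lambda^{1/2}$. With (6), this proves (3).

### Conclusion

We have
$$1=\|z1_S\|_2^2=\int f\bar g\le\int|f||g| .$$
Let $\Lambda_0\ge2$ be a power of two, and split the last integral according to the ratio $|f|/|g|$.

- The region $|f|\le|g|/2$ contributes at most $1/2$.
- Where $|g|/2<|f|\le\Lambda_0|g|$, we have $|f||g|\le2|f|^2$.
- Where $\Lambda|g|/2<|f|\le\Lambda|g|$, we have $|f||g|\le2|f|^2/\Lambda$.

Summing over the powers of two $\Lambda>\Lambda_0$ and using (3),
$$\frac12\le2I(\Lambda_0)+\sum_{\Lambda>\Lambda_0}\frac{2I(\Lambda)}\Lambda\le C\varepsilon\Lambda_0^{1/2}+\frac C{\Lambda_0}.$$
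Choose $\Lambda_0$ so that the last term is at most $1/4$. We obtain the following.

**$W2$.** *There is an absolute constant $\varepsilon_0>0$ such that*
$$\log\frac1{P_0(\mathcal B)}\ge(\varepsilon_0-\eta^2)\frac ms-\log N .$$

If $(v)$ fails, normalize the offending vector so that $\|z1_S\|_2=1$. Then $\|z\|_1\le\sqrt{16s}$ and $\|\hat z\|_\Omega\le1/C_0$. Apply $W2$ with $16s$ in place of $s$ and with $\eta=1/C_0$. For $C_0$ large enough, this proves the theorem.

## Other probabilities and other systems, variants $W'2$ and $W3$

Make a random selection with mean $m/2$. It has more than $m$ points with probability at most $e^{-m/6}$. Otherwise it can be completed at random to a uniformly distributed set of exactly $m$ points. Adding points only increases $\sum_\Omega|\hat z|^2$. Hence:

**$W'2$.** *With a larger absolute constant $C_0$, the theorem holds when $\Omega$ is uniformly distributed among the sets of $m$ frequencies.*

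The group law plays no essential part in the proof. Let $(e_t)_{t\in G}$ be $N$ orthonormal functions, bounded by $\kappa\ge1$, on a set of $n$ equally likely points. Put $\hat z=\sum z(t)e_t$ and $\tau=m/n$, and replace $K(\omega-\omega_0)$ by $\sum_{t\in S}e_t(\omega)\overline{e_t(\omega_0)}$.

Give each point of $G$ the mass $\kappa^2$, and represent $z$ by the function $z/\kappa$. For these weighted norms, the transform is an isometry on $L^2$ and a contraction from $L^1$ to $L^\infty$. The Hausdorff–Young inequality follows by interpolation. The kernel is reproducing, and its diagonal is at most $\kappa^2|S|$. These are the only properties we used.

In Lemma 1 we now take $r=1+1/\log(\kappa^2N)$, and each point named in a message costs $O(\log(2n))$. So $(v)$ holds with probability at least $1-\exp(-m/(C\kappa^2s))$ as soon as
$$m\ge C\kappa^2s\log(\kappa Nn).$$

Finally, let the $e_t$ be orthonormal and bounded by $\kappa$ on an arbitrary probability space. Suppose that $s\le N$ and $m\ge C\kappa^2s\log(\kappa N)$. Draw a pool of $n=\lceil(\kappa Nm)^{10}\rceil$ independent points. By Hoeffding's inequality, outside an event of probability $e^{-m}$, the empirical Gram matrix $H$ differs from the identity by at most $1/(100N^2)$ in each entry. The matrices $H^{\pm1/2}-\mathrm{Id}$ then have norm at most $1/(50N)$ on $\ell^1$ and on $\ell^\infty$.

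Orthonormalizing by $H^{-1/2}$ gives a system on the pool which is bounded by $2\kappa$. The coefficients $z'$ of $\hat z$ in this system satisfy $\|z'-z\|_1\le\|z\|_1/(50N)$. Apply the finite case to $z'$, with $4s$ in place of $s$ and a selection of mean $m/2$. Its hypothesis holds if $C$ is large. Then complete the selected points to $m$ independent points. We obtain the following.

**$W3$.** *Let $N\ge3$ orthonormal functions on a probability space be bounded by $\kappa$. Let $|S|\le s$ and $1\le s\le N$, and draw $m\ge C\kappa^2s\log(\kappa N)$ independent points. With probability at least $1-\exp(-m/(C\kappa^2s))$, condition $(v)$ and the conclusions of $W1$ hold, with an absolute constant in place of $C_0$.*

This is the setting of [CP]. For this number of measurements, the error bounds given there concern one signal and contain further logarithmic factors.

## Bounds in the other direction

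The exponent $m/s$ in the theorem cannot be improved. The example is the Dirac comb of [CRT]. If $S$ is a subgroup of order $s$, then $\widehat{1_S}$ is carried by $N/s$ frequencies. For $\tau\le1/2$, the set $\Omega$ misses them all with probability at least $e^{-2m/s}$, and then $(ii)$ fails. So a failure probability $N^{-\delta}$ requires $m\ge\frac\delta2s\log N$.

The order $s\log N$ is also necessary for $(v)$ in every group, when $s\le N^{1-\delta}$ and $N$ is large. We adapt the volume argument of [FP]. Suppose that a set $\Omega$ satisfies $(v)$ for at least half of the sets $S$ of size $s$. A given set meets at most a proportion $(4s/N)^{s/2}$ of all such sets in more than $s/2$ points. We can therefore choose at least $\frac12(N/4s)^{s/2}$ sets satisfying $(v)$, with pairwise intersections of size at most $s/2$.

For two of them, $S$ and $S'$, every $z$ with $\hat z|_\Omega=0$ has at most half of its $\ell^1$ norm on $S\cup S'$. Hence
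$$\|1_S-1_{S'}+z\|_1\ge\|1_S-1_{S'}\|_1\ge s .$$
In the quotient of $\ell^1(G)$ by these vectors $z$, the indicator functions thus have norm at most $s$ and mutual distances at least $s$. The quotient has real dimension $2|\Omega|$. Comparing volumes gives
$$9^{|\Omega|}\ge\tfrac12(N/4s)^{s/2}.$$
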